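\documentclass[10pt,aps,prx,onecolumn,floatfix,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\tr}{Tr}
\newcommand{\id}{\mathbf{1}}
\newcommand{\avg}[1]{\langle #1\rangle}

\begin{document}
\title{Quantum Learning with Tilted Losses without Threshold Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A learner who holds one copy of each of $n$ different quantum states cannot score many hypotheses by measuring them one after another, since each measurement disturbs the data. Qiu, Pira and Rebentrost [arXiv:2508.21369] showed that the tilted empirical risk of $m$ projector-valued hypotheses can nevertheless be minimized with a number of samples polylogarithmic in $m$. Their proof rests on quantum threshold search. We give a short proof of their main theorem in which every sample is measured at most once. The measurement is an operator form of multiplicative weights, and its analysis consists of differentiating one potential function and using the concavity of the matrix logarithm. The rest is Hoeffding's inequality. The proof also gives a better bound: for accuracy $\varepsilon$ and failure probability $\delta$, it needs $O(\varepsilon^{-2}\log(1/\delta)\log(m/\delta))$ samples. This replaces $\log^2 m$ by $\log m$ and removes a factor $\log^2(1/\varepsilon)$.
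\end{abstract}

\maketitle

\section{Introduction}

Empirical risk minimization (ERM) selects the hypothesis with the least average loss on the data. Its tilted version replaces the average by a log-mean-exponential with a parameter $\gamma$~\cite{li2023}. With classical data, either objective can be evaluated for every hypothesis on the same sample. With quantum data, different hypotheses call for incompatible measurements, and finding the empirical minimizer becomes a statistical problem of its own.

Fanizza, Quek and Rosati~\cite{fqr} solved this problem for the average loss, and Qiu, Pira and Rebentrost~\cite{qpr} extended the solution to quantum tilted ERM (QTERM). Both works test the hypotheses in sequence on the same registers, so they depend on a bound for the damage done by a long series of measurements. In this work we prove the main theorem of Ref.~\cite{qpr} with a measurement whose outcome is itself a hypothesis. No measured register is used again, and so there is no damage to bound.

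\subsection{Related Work on Quantum Hypothesis Selection}

The proof in Ref.~\cite{qpr} observes that a tilt $\gamma$ changes the risk by at most $|\gamma|/8$. This observation, which we reuse, already reduces the theorem to the untilted Theorem~1 of Ref.~\cite{fqr}. That reduction is the shortest earlier route we know, but it leaves the whole difficulty in the cited theorem. There, the threshold search of B\u{a}descu and O'Donnell~\cite{bo} is extended to nonidentical states. One shows that a noisy threshold test is gentle, controls the disturbance accumulated over $m$ such tests, and then runs a binary search over thresholds, with repetitions and checks at every level. None of these three steps occurs below.

More is known when the samples are identical copies of one state, beginning with Aaronson's gentle search~\cite{aaronson}. Bene Watts and Bostanci~\cite{wb} obtained threshold search from a gentleness lemma for randomly ordered measurements. Chen, O'Donnell, Pelecanos and Wright~\cite{copw} reached a dependence linear in $\log m$ by tracking damage with an Efron--Stein decomposition. Their paper also has an appendix on optimal threshold search by information-theoretic methods. We have not compared that argument with ours, and we claim no priority for the rate $\log m$ on identical copies. References~\cite{jhl,gpstw} estimate all $m$ expectations from $O(\varepsilon^{-2}\log m\log(m/\delta))$ copies, by boosting a pretty good measurement for a prior over states and applying the minimax theorem. Reference~\cite{dli} gives a polynomial-time algorithm with a higher power of $\log m$.

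The ingredients of our proof are known. The product weights and the logarithmic potential are those of the multiplicative weights method~\cite{lw,ahk}, and sampling from such weights is the exponential mechanism~\cite{mt}. Normalizing positive operators by the derivative of the logarithm is due to Beigi and Tomamichel~\cite{bt}; this ``integral pretty good measurement'' is also used in Refs.~\cite{cl,gpstw}. Random blocks and checks on fresh registers come from Ref.~\cite{fqr}, and raising confidence by repetition and validation is standard~\cite{kv}. Our contribution is to apply the Beigi--Tomamichel normalization to weights built from the hypotheses, together with the analysis in Proposition~\ref{prop:select}.

\subsection{Problem Setup}

The learner receives a single copy of an unknown product state $\rho=\rho_1\otimes\cdots\otimes\rho_n$ on finite-dimensional registers. Each hypothesis $c\in[m]$ is a known list of projectors $\Pi_1^{(c)},\dots,\Pi_n^{(c)}$. We let $\Pi_i^{(c)}$ act on register $i$, and as the identity elsewhere. Write $\avg{X}=\tr[\rho X]$ and $p_i^{(c)}=\avg{\Pi_i^{(c)}}$. The plain and tilted scores of $c$ are
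\begin{equation}
\mu_c=\frac1n\sum_{i=1}^n p_i^{(c)},\qquad
\mu_c(\gamma)=\frac1\gamma\log\Big(\frac1n\sum_{i=1}^n e^{\gamma p_i^{(c)}}\Big),
\end{equation}
and the tilted empirical risk is $1-\mu_c(\gamma)$. Logarithms are natural unless a base is shown. The task is to output an index $c^*$ and a number $\hat\mu$ with
\begin{equation}\label{eq:goal}
\Pr\Big(\big|\hat\mu-\max_{c\in[m]}\mu_c(\gamma)\big|\ge\varepsilon\ \text{ or }\ \big|\hat\mu-\mu_{c^*}(\gamma)\big|\ge\varepsilon\Big)\le\delta .
\end{equation}
The main theorem of Ref.~\cite{qpr} (Theorem~7 there, stated informally as Theorem~1) says that for $0<|\gamma|<\varepsilon$ this can be done with
\begin{equation}\label{eq:old}
n=\frac1{\varepsilon^2}\log\frac1\delta\,\log^2\frac1\varepsilon\times
O\!\left(\max\left\{\frac{(e^{|\gamma|}-1)^2}{\gamma^2}\log\Big(\frac m\delta\log\frac1\delta\log^2\frac1\varepsilon\Big),\ (\log m+C_1)^2\right\}\right),
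\end{equation}
where $C_1>0$ is a constant.

\subsection{Main Contributions}

\begin{itemize}
\item \textbf{Selection by one measurement.} On any $l$ registers, one explicit measurement returns a hypothesis whose average score on those registers is, in expectation, within $\sqrt{2(\log m)/l}$ of the best (Proposition~\ref{prop:select}). This is the only step that deals with noncommuting operators.

\item \textbf{A short proof of QTERM learnability.} Repeating the measurement and validating the candidates gives the following result, stated formally as Theorem~\ref{thm:main}.

\begin{theorem}[QTERM for projector-valued functions, informal]
For $0<|\gamma|\le\varepsilon$, the guarantee~\eqref{eq:goal} can be met with $O(\varepsilon^{-2}\log(1/\delta)\log(m/\delta))$ samples, in any dimension.
\end{theorem}

\item \textbf{The range of the tilt.} A one-qubit example shows that a restriction $|\gamma|=O(\varepsilon)$ is necessary (Proposition~\ref{prop:tilt}). The main proof does not use this.
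\end{itemize}

\subsection{Outline of this Work}

Section~\ref{sec:found} states the two textbook facts that we use. Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:tilt} treats larger tilts, and Section~\ref{sec:concl} lists open questions. The Appendix verifies the properties of the logarithm and gives pseudocode.

\section{Theoretical Foundations}\label{sec:found}

\subsection{The Matrix Logarithm}

For a positive definite matrix $X$, define the linear map
\begin{equation}\label{eq:D}
D_X(H)=\int_0^\infty (X+u\id)^{-1}H\,(X+u\id)^{-1}\,du .
\end{equation}
It plays the role of division by $X$: if $H$ commutes with $X$, then $D_X(H)=HX^{-1}$. The following properties are standard~\cite{bhatia}, and the Appendix proves them in a few lines.

\begin{fact}[Derivative and concavity of the logarithm]\label{fact:log}
Let $X$ and $Y$ be positive definite.
\begin{enumerate}
\item[(i)] $D_X(X)=\id$, and $D_X(H)\ge0$ whenever $H\ge0$.
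\item[(ii)] $\frac{d}{dt}\log X(t)=D_{X(t)}(X'(t))$ along any smooth positive definite path.
\item[(iii)] $\log Y-\log X\le D_X(Y-X)$. In particular, $Y\le X$ implies $\log Y\le\log X$.
\end{enumerate}
\end{fact}

\subsection{Classical Concentration}

\begin{fact}[Hoeffding~\cite{hoeffding}]\label{fact:hoeff}
\leavevmode
\begin{enumerate}
\item[(i)] Let $\bar Z$ be the average of $l$ random variables in $[0,1]$ that are either independent or drawn uniformly without replacement from a fixed list. Then $\Pr(|\bar Z-\mathbb E\bar Z|>\eta)\le2e^{-2l\eta^2}$ for all $\eta>0$.
\item[(ii)] If $Z$ takes values in $[0,1]$, then $0\le\log\mathbb Ee^{\gamma Z}-\gamma\,\mathbb EZ\le\gamma^2/8$ for all real $\gamma$.
\end{enumerate}
\end{fact}

Taking $Z=p_i^{(c)}$ with $i$ uniform in $[n]$, part (ii) gives the estimate noted in Ref.~\cite{qpr}:
\begin{equation}\label{eq:tilt}
|\mu_c(\gamma)-\mu_c|\le|\gamma|/8\qquad\text{for all }c\in[m].
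\end{equation}

\section{Multiplicative Weights for Quantum Tilted Risk Minimization}\label{sec:main}

For a block of registers $B\subseteq[n]$, let $\mu_{c,B}=|B|^{-1}\sum_{i\in B}p_i^{(c)}$. If all the projectors commuted, we could measure them all, multiply the weight of a hypothesis by $1+t$ each time it accepts, and sample a hypothesis in proportion to its weight. The next definition imitates this, with $D$ in place of division and with the rate $t$ drawn uniformly from $[0,\eta]$.

\begin{definition}[Multiplicative weights measurement]\label{def:M}
Given a block $B$ and $\eta>0$, set
\begin{equation}
W_c(t)=\prod_{i\in B}\big(\id+t\,\Pi_i^{(c)}\big),\qquad
S(t)=\sum_{c=1}^m W_c(t),\qquad
M_c=\frac1\eta\int_0^\eta D_{S(t)}\big(W_c(t)\big)\,dt .
\end{equation}
\end{definition}

The factors of $W_c(t)$ act on different registers, so $W_c(t)$ is positive definite. By Fact~\ref{fact:log}(i), $M_c\ge0$ and $\sum_cM_c=\id$. Thus $\{M_c\}_{c\in[m]}$ is a POVM. It acts only on $B$ and does not depend on $\rho$.

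\begin{proposition}[Selection by one measurement]\label{prop:select}
If $|B|=l$, the outcome $\hat c$ of this measurement on $\rho$ satisfies
\begin{equation}
\mathbb E\Big[\max_c\mu_{c,B}-\mu_{\hat c,B}\Big]\le\frac\eta2+\frac{\log m}{\eta l}.
\end{equation}
\end{proposition}

\begin{proof}
We bound the derivative of the potential $\avg{\log S(t)}$. Fix $t>0$ and drop it from the notation. Let $W_{c,i}$ be $W_c$ with its $i$th factor omitted, so that
\[
0\le W_{c,i}\le W_c,\qquad S'=\sum_{i\in B}\sum_c\Pi_i^{(c)}W_{c,i}.
\]
For $i\in B$, replace the projectors on register $i$ by their means:
\[
S_i=\sum_c\big(1+t\,p_i^{(c)}\big)W_{c,i},\qquad
S-S_i=t\sum_c\big(\Pi_i^{(c)}-p_i^{(c)}\id\big)W_{c,i}.
\]
The operator $S_i$ is positive definite and acts trivially on register $i$. Using Fact~\ref{fact:log}(iii) once at $X=S$ and once at $X=S_i$,
\begin{equation}\label{eq:key}
D_S(S-S_i)\ \le\ \log S-\log S_i\ \le\ D_{S_i}(S-S_i)
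= t\sum_c\big(\Pi_i^{(c)}-p_i^{(c)}\id\big)\,D_{S_i}(W_{c,i}).
\end{equation}
The equality holds because operators on register $i$ commute with $(S_i+u\id)^{-1}$. Each term on the right is a mean-zero operator on register $i$ times an operator on the other registers. Since $\rho$ is a product state, its expectation vanishes. Hence $\avg{D_S(S-S_i)}\le0$, that is,
\[
\sum_c\avg{D_S(\Pi_i^{(c)}W_{c,i})}\le\sum_cp_i^{(c)}\avg{D_S(W_{c,i})}.
\]
Summing over $i\in B$ and using $D_S(W_{c,i})\le D_S(W_c)$ gives
\begin{equation}
\frac{d}{dt}\avg{\log S}=\avg{D_S(S')}\le l\sum_c\mu_{c,B}\,\avg{D_S(W_c)} .
\end{equation}
Now integrate over $t\in[0,\eta]$. Since $S(0)=m\id$ and $\Pr(\hat c=c)=\avg{M_c}$,
\begin{equation}\label{eq:upper}
\avg{\log S(\eta)}\le\log m+\eta l\;\mathbb E\,\mu_{\hat c,B}.
\end{equation}
On the other hand, $S(\eta)\ge W_c(\eta)$ for every $c$, so
\begin{equation}\label{eq:lower}
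\avg{\log S(\eta)}\ge\avg{\log W_c(\eta)}=l\,\mu_{c,B}\log(1+\eta)\ge\eta l\,\Big(\mu_{c,B}-\frac\eta2\Big),
\end{equation}
where we used $\log(1+\eta)\ge\eta-\eta^2/2$ and $0\le\mu_{c,B}\le1$. Comparing Eqs.~\eqref{eq:upper} and~\eqref{eq:lower} proves the claim.
\end{proof}

It remains to raise the confidence and to estimate the score of the chosen hypothesis.

\begin{theorem}[QTERM for projector-valued functions]\label{thm:main}
Let $\varepsilon>0$, $\delta\in(0,1)$ and $0<|\gamma|\le\varepsilon$, and suppose that
\begin{equation}\label{eq:new}
n\ \ge\ 2\left\lceil\log_2\frac2\delta\right\rceil\left\lceil\frac{128}{\varepsilon^2}\log\frac{3m}\delta\right\rceil .
\end{equation}
For any $m$ lists of projectors there is an algorithm which, given one copy of any product state $\rho_1\otimes\cdots\otimes\rho_n$, outputs $c^*$ and $\hat\mu$ satisfying Eq.~\eqref{eq:goal}.
\end{theorem}

\begin{proof}
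Put $\eta=\varepsilon/8$, $k=\lceil\log_2(2/\delta)\rceil$ and $l=\lceil2\eta^{-2}\log(3m/\delta)\rceil$, so that $n\ge2kl$.

\medskip\noindent
\emph{Step 1: the algorithm.} Choose disjoint blocks $B_1,\dots,B_k,B_1',\dots,B_k'\subseteq[n]$ of size $l$ uniformly at random. For each $s\in[k]$, apply the measurement of Definition~\ref{def:M} to $B_s$, and call the outcome $c_s$. Then measure $\Pi_i^{(c_s)}$ on each register $i\in B_s'$, and let $y_s$ be the fraction that accept. Output the pair $(c^*,\hat\mu)=(c_s,y_s)$ with the largest $y_s$.

\medskip\noindent
\emph{Step 2: three likely events.}
\begin{enumerate}
\item[(a)] $|\mu_{c,B}-\mu_c|\le\eta$ for every $c$ and each of the $2k$ blocks $B$. Each block is a uniform sample without replacement, so this fails with probability at most $4km\,e^{-2l\eta^2}$ by Fact~\ref{fact:hoeff}(i).

\item[(b)] $\mu_{c_s,B_s}\ge\max_c\mu_{c,B_s}-2\eta$ for some $s$. Given the blocks, the $c_s$ are independent, and by Proposition~\ref{prop:select} each nonnegative gap $\max_c\mu_{c,B_s}-\mu_{c_s,B_s}$ has mean at most $\eta$. By Markov's inequality, (b) fails with probability at most $2^{-k}\le\delta/2$.

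\item[(c)] $|y_s-\mu_{c_s,B_s'}|\le\eta$ for every $s$. Given the blocks and the candidates, $y_s$ is an average of independent bits with means $p_i^{(c_s)}$, $i\in B_s'$. So (c) fails with probability at most $2k\,e^{-2l\eta^2}$ by Fact~\ref{fact:hoeff}(i).
\end{enumerate}
Since $k\le2/\delta$, the failure probabilities of (a) and (c) add up to at most $6km\,(\delta/3m)^4\le\delta/2$. All three events therefore hold with probability at least $1-\delta$.

\medskip\noindent
\emph{Step 3: accuracy.} By (a) and (c), $|y_s-\mu_{c_s}|\le2\eta$ for every $s$. By (a) and (b), $\mu_{c_s}\ge\max_c\mu_c-4\eta$ for some $s$. Hence
\[
|\hat\mu-\mu_{c^*}|\le2\eta,\qquad \max_c\mu_c-6\eta\le\hat\mu\le\max_c\mu_c+2\eta .
\]
By Eq.~\eqref{eq:tilt}, tilting moves every score, and hence the maximum, by at most $\eta$. Both errors in Eq.~\eqref{eq:goal} are thus at most $7\eta<\varepsilon$.
\end{proof}

\begin{remark}
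Theorem~\ref{thm:main} contains the main theorem of Ref.~\cite{qpr}. The input and the guarantee are the same, and both signs of $\gamma$ are covered. For $\varepsilon,\delta\le1/e$, the right side of Eq.~\eqref{eq:new} is $O(\varepsilon^{-2}\log(1/\delta)\log(m/\delta))$. Since $e^{|\gamma|}-1\ge|\gamma|$, the first entry of the maximum in Eq.~\eqref{eq:old} already allows this many samples, even without the factor $\log^2(1/\varepsilon)$. Larger constant values of $\varepsilon$ and $\delta$ affect only the constants.
\end{remark}

\section{On the Range of the Tilt}\label{sec:tilt}

The algorithm never uses the value of $\gamma$, so one may ask whether another algorithm could handle much larger tilts. Reference~\cite{qpr} leaves this regime open. For the guarantee~\eqref{eq:goal} with single copies, the answer is no.

\begin{proposition}[Larger tilts cannot be estimated]\label{prop:tilt}
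Let $g=\gamma^{-1}\log\cosh(\gamma/2)$. If $|g|>2\varepsilon$ and $\delta<1/2$, then for all sufficiently large $n$ no algorithm satisfies Eq.~\eqref{eq:goal} on every product state, even for qubits and $m=1$.
\end{proposition}

\begin{proof}
Let every projector be $|1\rangle\langle1|$. If every $\rho_i=\id/2$, then $\mu_1(\gamma)=1/2$. If instead $\rho_i=|x_i\rangle\langle x_i|$ for independent uniform bits $x_i$, then $\mu_1(\gamma)$ converges in probability to $\gamma^{-1}\log\frac{1+e^\gamma}2=\frac12+g$. Averaged over the bits, the second input equals the first, so $\hat\mu$ has the same law in both cases. This law must give probability at least $1-\delta$ to $|\hat\mu-\frac12|<|g|/2$, and at least $1-\delta-o(1)$ to $|\hat\mu-\frac12-g|<|g|/2$. These events are disjoint, which is a contradiction for large $n$.
\end{proof}

The quantity $|g|$ increases with $|\gamma|$ and equals $|\gamma|/8-O(|\gamma|^3)$ near zero. As $\varepsilon\to0$, the task is therefore impossible beyond $|\gamma|=(16+o(1))\varepsilon$.

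\section{Conclusions and Open Directions}\label{sec:concl}

The classical potential argument for multiplicative weights carries over to noncommuting hypotheses once division by the total weight is read as the derivative of the logarithm. Equation~\eqref{eq:key} treats one register at a time, which is why nonidentical states cost nothing extra in Proposition~\ref{prop:select}.

For fixed small $\delta$, the resulting bound $O(\varepsilon^{-2}\log m)$ is optimal, since identical diagonal states encode classical agnostic learning of a class of VC dimension $\lfloor\log_2m\rfloor$~\cite[Chap.~5]{ab}. We do not know whether the product $\log(1/\delta)\log(m/\delta)$ can be lowered to the classical $\log(m/\delta)$. Like the theorem it reproves, Theorem~\ref{thm:main} concerns only the number of samples, and we have not bounded the gate complexity of the measurement. The measurement also needs the full list of hypotheses in advance, so it does not replace threshold search in online applications.

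\section{Appendix}

\subsection{Properties of the Logarithm}

\begin{proof}[Proof of Fact~\ref{fact:log}]
(i) The integrand in Eq.~\eqref{eq:D} is positive semidefinite when $H$ is, and $\int_0^\infty x(x+u)^{-2}du=1$ for each eigenvalue $x$ of $X$.

(ii) Diagonalizing $X$ shows that
\begin{equation}\label{eq:logint}
\log X=\int_0^\infty\big[(1+u)^{-1}\id-(X+u\id)^{-1}\big]\,du .
\end{equation}
Along a path, the derivative of the integrand is $(X+u\id)^{-1}X'(X+u\id)^{-1}$. This is $O((1+u)^{-2})$ locally uniformly in $t$, so we may differentiate under the integral.

(iii) Let $P=(X+u\id)^{-1}$ and $Q=(Y+u\id)^{-1}$. Then $Y-X=Q^{-1}-P^{-1}$, and
\[
P(Y-X)P-(P-Q)=(P-Q)\,Q^{-1}(P-Q)\ge0 .
\]
By Eqs.~\eqref{eq:D} and~\eqref{eq:logint}, the left side integrates to $D_X(Y-X)-(\log Y-\log X)$. Finally, if $Y\le X$, then $D_X(Y-X)\le0$ by (i).
\end{proof}

\subsection{Pseudocode of the Algorithm}

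\begin{algorithm}[H]
\caption{QTERM by multiplicative weights}
\begin{algorithmic}[1]
\Require One copy of $\rho_1\otimes\cdots\otimes\rho_n$, the projectors $\Pi_i^{(c)}$, and $\varepsilon,\delta$ satisfying Eq.~\eqref{eq:new}.
\State $\eta\gets\varepsilon/8$, \ $k\gets\lceil\log_2(2/\delta)\rceil$, \ $l\gets\lceil2\eta^{-2}\log(3m/\delta)\rceil$.
\State Draw disjoint blocks $B_1,\dots,B_k,B_1',\dots,B_k'\subseteq[n]$ of size $l$ uniformly at random.
\For{$s=1,\dots,k$}
\State $c_s\gets$ the outcome of the POVM $\{M_c\}$ of Definition~\ref{def:M} on $B_s$.
\State $y_s\gets$ the fraction of registers $i\in B_s'$ on which $\Pi_i^{(c_s)}$ accepts.
\EndFor
\State \Return the pair $(c_s,y_s)$ with the largest $y_s$.
\end{algorithmic}
\end{algorithm}

\end{document}
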